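# The Price of a Neyman-Pearson (NP) Guarantee: Optimal Sample Splitting and the Limits of Non-Splitting Classifiers

Claude

*Autonomous unpublished manuscript*

**(Short title: Optimal Sample Splitting in NP Classification)**

## Abstract

When one kind of misclassification is much more harmful than the other, users want a classifier whose type I error is at most $\alpha$ with probability at least $1-\delta$. The NP umbrella algorithm provides this guarantee for any learner, but it withholds scarce class 0 observations from training. It has been open how many should be withheld, and whether a cleverer procedure could withhold none. We answer both questions in the minimax sense. Our lower bounds apply to all procedures, including those that know the learner's code and the class 1 distribution. First, in a Gaussian model with rare and weak features, $m$ left-out observations together with a training sample of any size are worth at most $e\cdot m$ left-out observations. Second, we determine the minimax price of the guarantee in the Gaussian model for an arbitrary learning profile. It solves a water-filling equation, with the exact constant as $\delta\to0$ and within a factor $\sqrt e$ for every $\delta<1/2$, and a graded split attains it. Third, without distributional assumptions, the umbrella algorithm with a suitable split and a simple randomization is minimax rate optimal, and its left-out sample size requirement is sharp to first order. For learning curves of bounded slope, order $n^{2/3}$ of the $n$ observations should be left out, and no procedure improves on the resulting excess type II error of order $n^{-1/3}$.

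## Introduction

In disease screening and early warning systems, missing a dangerous case costs far more than raising a false alarm. The NP paradigm (*1*, *2*) codes the dangerous class as class 0, bounds its error rate by $\alpha$, and minimizes the error rate on class 1. Tong, Feng and Li (*3*) made the paradigm available to every scoring method. Their umbrella algorithm trains a score with part of the class 0 sample and thresholds it at an order statistic of the rest. The same device underlies tolerance limits (*4*) and split conformal prediction (*5*).

Class 0 is often the rare class, so the split is costly. The authors of (*3*) split it in half, and they named the optimality of the splitting ratio as an open problem. Wang, Xia, Bao and Tong (*6*) later described a non-splitting method as a long-standing wish. They obtained one for linear discriminant analysis with fewer features than observations, and doubted that a general one could be found.

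Existing results leave the matter undecided. Splitting can be avoided under stability assumptions (*7–9*), and it is inadmissible in selective inference (*10*). The ratio has been optimized within the family of splitting methods (*11*, *12*). Known negative results concern particular procedures, such as full conformal prediction, the jackknife+ (*13*) and cross-validation (*14*), or black-box tests of a given algorithm (*15*). None excludes a procedure that inspects the learner, reuses all the data, and returns a classifier of its own design.

In this paper we address two questions with no restriction on the procedure. The first is how much the observations used for training can contribute to the guarantee. The second is how a sample should be divided, and what type II error must then be sacrificed. To our knowledge, these are the first lower bounds showing that a left-out sample cannot be dispensed with by any procedure.

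The mechanism is a phase transition. With many weak features, a learner can go from useless to useful within the last few observations. Evidence that it is useful accumulates only from then on, however long the earlier record is.

Several ingredients are borrowed. The rare and weak feature model comes from signal detection (*16*) and high-dimensional classification (*17*, *18*). Cox (*19*) observed that splitting is quite efficient when one effect is selected from many, and our decoy lemma combines his setting with threshold decoding (*20*). The graded split is a weighted form of progressive validation (*21*).

## Mathematical Formulation

Let $P_0$ and $P_1$ be the feature distributions of the two classes. A classifier $\phi$ maps a feature vector to the probability of predicting class 1. Its type I and type II errors are $R_0(\phi)=\int\phi\,dP_0$ and $R_1(\phi)=1-\int\phi\,dP_1$. The class 0 sample $X_1,\dots,X_n$ is i.i.d. from $P_0$. A *learner* produces a score $f_s$ from $X_1,\dots,X_s$ and independent class 1 data.

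A *procedure* is any map, possibly randomized, from the data to a classifier $\hat\phi$. It is *valid at $P_0$* if

$$\mathbb P[R_0(\hat\phi)>\alpha]\le\delta,$$

and *valid* if this holds at every $P_0$. In our lower bounds the procedure may depend on the learner and on $P_1$, so it effectively has unlimited class 1 data. We write $L=\log(1/\delta)$, $\Phi$ for the standard normal distribution function, and $z_\delta=\Phi^{-1}(1-\delta)$.

The umbrella algorithm with one split trains $f_t$ and leaves out $m=n-t$ observations. Let $k$ be the largest integer with $\mathbb P[\mathrm{Bin}(m,\alpha)\le k]\le\delta$. The algorithm predicts class 1 when $f_t$ exceeds the $(k+1)$-th largest left-out score. It is valid whenever $k\ge0$, that is, whenever $m\ge\log\delta/\log(1-\alpha)$ (*3*, Proposition 1).

Our exact results concern the *Gaussian model*

$$P_0=N(\theta,I_d),\qquad P_1=N(0,I_d),$$

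with $\theta$ unknown. A *linear learner* returns unit vectors $u_s$, with scores $-\langle u_s,x\rangle$ and *separations* $\hat\Delta_s=\langle u_s,\theta\rangle$. An oracle who knows $\theta$ can threshold this score at level $\alpha$ and obtain power $\Phi(\hat\Delta_s-z_\alpha)$. We put every classifier on the same scale by defining

$$\mathrm{sep}(\phi)=\Phi^{-1}(1-R_1(\phi))+z_\alpha .$$

Thus $\mathrm{sep}(\phi)>0$ means that $\phi$ has more power than random guessing at level $\alpha$. At $\theta=0$ this is the same as $R_0(\phi)>\alpha$. Our Gaussian lower bounds use validity at this single point only.

All proofs are in the Supplementary Materials.

## The Value of Training Observations for Type I Error Control

Consider first a single split in the Gaussian model. It thresholds the score using the $1-\delta$ lower confidence bound for $\hat\Delta_t$ from the left-out mean. Given the training data, it beats random guessing with probability

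$$\Phi\big(\hat\Delta_t\sqrt m-z_\delta\big).\tag{1}$$

One might hope that a non-splitting procedure could replace $m$ by $t+m$. In general it cannot even replace $m$ by $2.72\,m$.

**Theorem 1.** *Fix integers $t\ge0$ and $m\ge1$, a number $\Delta>0$, and $\alpha,\delta,\eta\in(0,1)$. There are a dimension $d$ and a linear learner with the following property. For every procedure that uses $t+m$ observations and is valid at $\theta=0$, some $\theta\in\{0,m^{-1/2}\}^d$ satisfies*

$$\mathbb P\big[|\hat\Delta_t/\Delta-1|\le\eta\big]\ge1-\eta
\quad\text{and}\quad
\mathbb P[\mathrm{sep}(\hat\phi)>0]\le\Phi\big(\Delta\sqrt{em}-z_\delta\big)+\eta .$$

The learner simply weights each feature by an exponential function of its training mean.

**Example 1.** Take $t=9900$, $m=100$, $\Delta=0.1$ and $\delta=0.05$. By (1), the split beats random guessing with probability 0.26. With 10,000 fresh observations it would do so almost certainly. By Theorem 1, no procedure using the 10,000 observations at hand can ensure a probability above 0.51.

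The constant $e$ also governs what can be gained from multiple splits. Let $h$ be a function learned from $t$ observations, such as a classifier, and let $\sigma^2$ be its expected variance under $P_0$. Average its left-out mean over all orderings of the sample to obtain $\hat H$. Average $\int h\,dP_0$ in the same way to obtain $H$. For a classifier, $H$ is the type I error of the ensemble that follows a randomly chosen split.

**Proposition 1.** *For every learner and every $P_0$,*

$$\mathbb E(\hat H-H)^2\le\frac{\sigma^2}{m_{\rm eff}},\qquad m_{\rm eff}=\min_{1\le j\le t+1}\binom nj\Big/\binom t{j-1}.$$

*Here $m_{\rm eff}=n$ exactly when $t<m$, and $m_{\rm eff}=n-1$ when $t=m$. As $t\to\infty$, $m_{\rm eff}$ tends to a limit in $[e(m-1),em]$. Conversely, in the Gaussian model, for each $\eta>0$ there is a linear learner for which every unbiased estimator of $\mathbb E\hat\Delta_t$ has variance at least $(1-\eta)/(em)$ at $\theta=0$.*

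Taking $h=\langle u_t,\cdot\rangle$, for which $\sigma=1$, shows that the two bounds match when $t\gg m\gg1$. The upper bound is a direct use of Hoeffding's decomposition (*22*). Related variance bounds for cross-validation appear in (*21*, *23*).

## The Optimal Division of a Sample

The cost of withholding data depends on how fast the learner is still improving. A *profile* is a nondecreasing function $\omega:\{1,\dots,n\}\to[0,\infty]$ with $\omega(1)<\infty$. The learner follows it on the event

$$\mathcal E_\omega=\{\hat\Delta_n-\hat\Delta_{n-k}\le\omega(k)\text{ for }k=1,\dots,n\}.$$

We compare a procedure with the ideal of training on all $n$ observations and receiving the threshold from an oracle:

$$\mathrm{loss}=\hat\Delta_n-\mathrm{sep}(\hat\phi).$$

For $\delta<1/2$, let $r$ be the unique solution of the water-filling equation

$$\sum_{k=1}^n\big(r-\omega(k)\big)_+^2=z_\delta^2 .\tag{2}$$

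In the following algorithm, each late observation is first used for thresholding and then released for training.

---

**Algorithm 1.** The graded split

---

**input:** $X_1,\dots,X_n$; a linear learner; a profile $\omega$; $\alpha$ and $\delta$

1. Solve (2), and choose weights $w_k\propto(r-\omega(k))_+$ with sum 1.
2. $\bar u\leftarrow\sum_kw_ku_{n-k}$ ◃ *average the learned directions*
3. $T\leftarrow\sum_kw_k\langle u_{n-k},X_{n-k+1}\rangle-z_\delta\|w\|_2$ ◃ *bound $\langle\bar u,\theta\rangle$ from below*

**output:** $\hat\phi(x)=I(\langle\bar u,x\rangle<T-z_\alpha\|\bar u\|)$ if $T>0$ and $\bar u\ne0$; otherwise $\hat\phi\equiv\alpha$

---

**Theorem 2.** *Let $\delta<1/2$ and $\eta\in(0,1)$, and let $n$ and $\omega$ be arbitrary.*

*(a) For every linear learner, Algorithm 1 is valid at every $\theta$. On $\mathcal E_\omega$ its loss is at most $r(1+Z_+/z_\delta)$, where $Z$ is standard normal.*

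*(b) There are a dimension and a linear learner such that, for every procedure valid at $\theta=0$, some $\theta$ satisfies*

$$\mathbb P[\mathcal E_\omega]\ge1-\eta\quad\text{and}\quad\mathbb P\big[\mathrm{loss}\ge(1-\eta)\,r/\sqrt e\,\big]\ge1/2 .$$

*(c) If $\delta$ is below a constant depending only on $\eta$, the conclusion of (b) can be strengthened to*

$$\mathbb P\big[\mathcal E_\omega\text{ and }\mathrm{loss}\ge(1-\eta)\,r\big]\ge1-\eta .$$

Thus the minimax loss is $(1+o(1))\,r$ as $\delta\to0$, uniformly in the sample size and the profile.

**Example 2.** Suppose that the learner is finished after $n-m$ observations and nothing is known about it before then. Then $\omega(k)=0$ for $k\le m$ and $\omega(k)=\infty$ for $k>m$. We obtain $r=z_\delta/\sqrt m$, the price paid by the ordinary split. By part (c), the training observations contribute nothing to first order, however numerous they are.

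**Example 3.** When the dimension is proportional to the sample size, the separation is typically close to a smooth function of $s/n$. This suggests the profile $\omega(k)=Kk/n$. As $n\to\infty$, Equation (2) gives

$$r\sim(3Kz_\delta^2/n)^{1/3},$$

with triangular weights on the last $(3z_\delta^2)^{1/3}(n/K)^{2/3}$ observations. A single split pays $Km/n+z_\delta/\sqrt m$. At its best ratio this is $(9/4)^{1/3}r\approx1.31\,r$. At the half split it does not tend to zero.

## Optimality of the Umbrella Algorithm

We now allow arbitrary distributions and learners. Let $\beta(f)$ be the type II error of $I(f>c_f)$, where $c_f=\min\{c:P_0(f>c)\le\alpha\}$ is the oracle threshold. Given $\psi:\{1,\dots,n\}\to[0,\infty)$, we say that a learner and a pair of distributions have *type II profile* $\psi$ if

$$\mathbb P[\beta(f_{n-k})\le\beta(f_n)+\psi(k)]\ge0.9\qquad\text{for each }k.$$

Define

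$$r_\psi=\min\Big\{1,\ \min_{1\le k\le n}\max\Big(\psi(k),\sqrt{L/(\alpha k)}\Big)\Big\}.\tag{3}$$

An arbitrary ROC curve may jump at $\alpha$, so we add one randomization to the umbrella algorithm. Let $m$ attain the inner minimum in (3), and put $\gamma=4\sqrt{L/(\alpha m)}$. Run the algorithm at level $(1+\gamma)\alpha$ with $m$ left-out observations, and keep each class 1 prediction with probability $1/(1+\gamma)$. If $r_\psi\ge1/5$, output $\hat\phi\equiv0$ instead.

**Theorem 3.** *Let $\alpha<1/2$ and $\delta\le0.1$.*

*(a) This procedure is valid for every learner. Under type II profile $\psi$, it satisfies $R_1(\hat\phi)\le\beta(f_n)+5r_\psi$ with probability at least $0.8$.*

*(b) There are a learner and a distribution $P_1$ such that, for every valid procedure, some $P_0$ gives type II profile $\psi$ and*

$$\mathbb P\big[R_1(\hat\phi)\ge\beta(f_n)+c\,r_\psi\big]\ge0.4 .$$

*The constant $c>0$ depends only on $\alpha$. If $r_\psi^4\le L^2/(\alpha n)$, one can take $c=1/30$.*

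For $\psi(k)=k/n$ and $n\ge L/\alpha$, the minimax excess type II error is therefore of order $(L/(\alpha n))^{1/3}$. It is attained by leaving out about $(L/\alpha)^{1/3}n^{2/3}$ observations.

If the learner's excess error decays like $s^{-b}$, the natural profile is $\psi(k)\asymp k/n^{1+b}$ for $k\le n/2$. For fixed $\alpha$ and $\delta$ and $b<1/2$, the optimal left-out size is then of order $n^{2(1+b)/3}$, and the price is of order $n^{-(1+b)/3}$. For $b\ge1/2$, the half split is rate optimal.

The order statistic rule itself also has a sharp optimality property. Let $\mathrm{kl}(p,q)$ be the Kullback-Leibler divergence of Bernoulli$(p)$ from Bernoulli$(q)$.

**Theorem 4.** *Fix $0\le\alpha_0<\alpha<1$, $0<\beta<1-\alpha$ and $\eta\in(0,1)$, and put $m_*=L/\mathrm{kl}(\alpha_0,\alpha)$. There is $\beta'>\beta$ such that the following hold for all sufficiently small $\delta$.*

*(a) Let $m\ge(1+\eta)m_*$. If some threshold on $f_t$ has errors at most $(\alpha_0,\beta)$, the umbrella algorithm has $R_1\le\beta$ with conditional probability at least $1-\eta$.*

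*(b) Let $m\le(1-\eta)m_*$, and suppose that $t\le L^{3/2}$ or $\alpha_0=0$. There are a learner and a $P_1$ such that every valid procedure using $t+m$ observations fails at some $P_0$ in the following sense. With probability at least $1-\eta$, a threshold on $f_t$ has errors $(\alpha_0,\beta)$, yet $R_1(\hat\phi)\ge\beta'$.*

Part (b) covers every fixed splitting ratio. For $\alpha_0=0$, $m_*$ equals $\log\delta/\log(1-\alpha)$, the minimum sample size in (*3*). To first order, any procedure that matches the learner's type II error needs that many observations in addition to the training sample, whatever the size of the latter.

## Discussion

We have shown that a left-out sample is a statistical requirement for general learners. Resampling, majority voting, cross-validation and knowledge of the model can improve the worst case only by constant factors.

The results transfer to prediction sets. The region $\{\phi=0\}$ has miscoverage $R_0$ and $P_1$-measure $R_1$. Applying $\Phi$ to each coordinate turns $P_1$ in the Gaussian model into volume on the unit cube. The first construction in the proof of Theorem 3(b) then shows that, under a linear profile, no method with training-conditional coverage has a worst-case excess volume of smaller order than $n^{-1/3}$.

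There are three limitations. First, our lower bounds are minimax statements. Their learners are tuned to the model, and the constructions need a dimension at least exponential in $n/m$. They do not conflict with the gains for low-dimensional or stable learners in (*6–9*). Second, the constant in Theorem 2 is exact only as $\delta\to0$, and Theorem 3 determines only the order. Third, the optimal division requires a profile, although an incorrect profile affects only the power and never the validity.

## References

1. C. Scott, R. Nowak, A Neyman-Pearson approach to statistical learning. *IEEE Trans. Inf. Theory* **51** (2005).
2. P. Rigollet, X. Tong, Neyman-Pearson classification, convexity and stochastic constraints. *J. Mach. Learn. Res.* **12** (2011).
3. X. Tong, Y. Feng, J. J. Li, Neyman-Pearson classification algorithms and NP receiver operating characteristics. *Sci. Adv.* **4** (2018).
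4. S. S. Wilks, Determination of sample sizes for setting tolerance limits. *Ann. Math. Stat.* **12** (1941).
5. V. Vovk, Conditional validity of inductive conformal predictors. *ACML* (2012).
6. J. Wang, L. Xia, Z. Bao, X. Tong, Non-splitting Neyman-Pearson classifiers. arXiv:2112.00329.
7. R. Liang, R. F. Barber, Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.
8. Z. Jia, K. Imai, M. L. Li, Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031.
9. C. Cheng, R. Liang, R. F. Barber, Rolling conformal prediction in sequential model training. arXiv:2609.26951.
10. W. Fithian, D. Sun, J. Taylor, Optimal inference after model selection. arXiv:1410.2597.
11. X. Tong, L. Xia, J. Wang, Y. Feng, Neyman-Pearson classification: parametrics and sample size requirement. *J. Mach. Learn. Res.* **21** (2020).
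12. S. Das, B. Yaghooti, T. A. Kuffner, S. N. Lahiri, On optimal data splitting for split conformal prediction. arXiv:2606.31600.
13. M. Bian, R. F. Barber, Training-conditional coverage for distribution-free predictive inference. arXiv:2205.03647.
14. I. Nachum, R. Urbanke, T. Weinberger, The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.
15. Y. Luo, R. F. Barber, The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
16. Yu. I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Stat.* **6** (1997).
17. D. Donoho, J. Jin, Higher criticism thresholding: optimal feature selection when useful features are rare and weak. *Proc. Natl. Acad. Sci. U.S.A.* **105** (2008).
18. Yu. I. Ingster, C. Pouet, A. B. Tsybakov, Classification of sparse high-dimensional vectors. *Philos. Trans. R. Soc. A* **367** (2009).
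19. D. R. Cox, A note on data-splitting for the evaluation of significance levels. *Biometrika* **62** (1975).
20. C. E. Shannon, Certain results in coding theory for noisy channels. *Inf. Control* **1** (1957).
21. A. Blum, A. Kalai, J. Langford, Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT* (1999).
22. W. Hoeffding, A class of statistics with asymptotically normal distribution. *Ann. Math. Stat.* **19** (1948).
23. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.
24. A. W. van der Vaart, *Asymptotic Statistics* (Cambridge Univ. Press, 1998), Chapter 6.

## Supplementary Materials

### Preliminaries

Each lower bound places a prior on $P_0$. Write $\mathbb P_\pi$ for the resulting joint law, $\mathbb P_\circ$ for the law under a fixed null, and $\Lambda$ for the likelihood ratio of the sample. Let $A$ be an event determined by the data and independent randomization, with $\mathbb P_\circ[A]\le\delta$. For every $\Gamma>0$,

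$$\mathbb P_\pi[A]\le\Gamma\delta+\mathbb E_\circ(\Lambda-\Gamma)_+\le\Gamma\delta+\mathbb P_\pi[\Lambda>\Gamma].\tag{S1}$$

Suppose that along a sequence of models $\log\Lambda\Rightarrow N(-v/2,v)$ under $\mathbb P_\circ$, with $v>0$. Take $\Gamma=\exp(z_\delta\sqrt v-v/2)$. The quantity $\mathbb E_\circ(\Lambda-\Gamma)_+=1-\mathbb E_\circ\min(\Lambda,\Gamma)$ converges to its lognormal value. Hence, uniformly in $A$,

$$\mathbb P_\pi[A]\le\Phi(\sqrt v-z_\delta)+o(1).\tag{S2}$$

We pass from the prior to one parameter by the following *selection argument*. If $\mathbb P_\pi[G^c]\le\varepsilon^2$, then the parameters with $\mathbb P_\theta[G^c]\le\varepsilon$ have prior mass at least $1-\varepsilon$. One of them therefore has $\mathbb P_\theta[A]\le\mathbb P_\pi[A]/(1-\varepsilon)$.

**Lemma S1.** *Fix $0\le t\le n$ and $a,\Delta>0$, and put $c=\Delta a^{-1}e^{-ta^2/2}$. Let the coordinates of $\theta$ independently equal $a$ with probability $p=c/\sqrt d$, and $0$ otherwise. Define*

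$$g_\ell(s)=\exp\Big(a\sum_{i\le s}X_{i\ell}-sa^2/2\Big),\qquad u_s=g(s)/\|g(s)\|,\qquad v_s=c^2(e^{sa^2}-1).$$

*Let $\Lambda_s$ be the likelihood ratio of the first $s$ observations against $\theta=0$. As $d\to\infty$:*

*(i) $\log\Lambda_s\Rightarrow N(-v_s/2,v_s)$ under $\mathbb P_\circ$, and $\log\Lambda_s\Rightarrow N(v_s/2,v_s)$ under $\mathbb P_\pi$.*

*(ii) $\langle u_t,\theta\rangle\to\Delta$ in $\mathbb P_\pi$-probability.*

*Moreover, if $a^2=\kappa/M$ with $0<\kappa\le1$, $M>0$ and $M\ge n-t$, then*

$$v_n\le eM\Delta^2/\kappa,\qquad v_n-v_t\le(1+\kappa)M\Delta^2 .\tag{S3}$$

**Proof:** We have $\Lambda_s=\prod_\ell(1+pY_\ell)$ with $Y_\ell=g_\ell(s)-1$. Under $\mathbb P_\circ$, the $Y_\ell$ are i.i.d. with mean $0$ and variance $e^{sa^2}-1$. Thus $\sum pY_\ell\Rightarrow N(0,v_s)$, while $\sum p^2Y_\ell^2\to v_s$ and $\max|pY_\ell|\to0$ in probability. Expanding the logarithm gives the first limit. Le Cam's third lemma (*24*) states that the first limit implies the second.

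For (ii), write $g_\ell(t)=e^{ta\theta_\ell}\xi_\ell$. The $\xi_\ell$ are i.i.d. and independent of $\theta$, with mean $1$ and second moment $e^{ta^2}$. The support of $\theta$ has size $(c+o_P(1))\sqrt d$. By the law of large numbers,

$$\langle g(t),\theta\rangle/\sqrt d\to cae^{ta^2},\qquad
\|g(t)\|^2/d=d^{-1}\sum_\ell\xi_\ell^2+O_P(d^{-1/2})\to e^{ta^2}.$$

Therefore $\langle u_t,\theta\rangle\to cae^{ta^2/2}=\Delta$.

Finally, $v_n\le\Delta^2e^{(n-t)a^2}/a^2$ and $v_n-v_t=\Delta^2(e^{(n-t)a^2}-1)/a^2$. Together with $e^\kappa-1\le\kappa+\kappa^2$, these give (S3). ∎

The essential point is that the bounds in (S3) do not involve $t$. The next lemma cancels the evidence gathered up to time $t$ by adding decoys.

**Lemma S2.** *Consider a block of features with a null law, a prior on alternatives, and likelihood ratios $\Lambda_s$. Suppose that $\tau,\tau'>0$ satisfy*

$$\mathbb P_\pi[\Lambda_t<\tau]\le\varepsilon,\qquad\mathbb P_\pi[\Lambda_n>\tau']\le\varepsilon .$$

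*Concatenate $B=\lceil\varepsilon\tau\rceil$ independent blocks. Let one uniformly chosen block follow the alternative and the others the null. Then each of the following has probability at least $1-2\varepsilon$:*

*(i) The chosen block is the unique maximizer of $\Lambda_t$.*

*(ii) The likelihood ratio of the whole sample against the all-null law is at most $(1+\tau'/\tau)/\varepsilon$.*

**Proof:** A null block has $\Lambda_t\ge\tau$ with probability at most $1/\tau$, and there are at most $\varepsilon\tau$ null blocks. This proves (i).

The likelihood ratio in (ii) is the average of $\Lambda_n$ over the blocks. The chosen block contributes at most $\tau'/(\varepsilon\tau)$, except with probability $\varepsilon$. The remaining contribution has mean at most $1$, so it exceeds $1/\varepsilon$ with probability at most $\varepsilon$. ∎

### Proof of Theorem 1

**Proof:** Apply Lemma S1 with $\kappa=1$ and $M=m$, so that $v_n\le em\Delta^2$. Validity at $\theta=0$ gives $\mathbb P_\circ[\mathrm{sep}(\hat\phi)>0]\le\delta$. By (S2),

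$$\mathbb P_\pi[\mathrm{sep}(\hat\phi)>0]\le\Phi(\Delta\sqrt{em}-z_\delta)+o(1),$$

uniformly over procedures. Also $\mathbb P_\pi[|\hat\Delta_t/\Delta-1|>\eta]\to0$. Take $d$ large and use the selection argument. ∎

### Proof of Proposition 1

**Proof:** Condition on the class 1 data and on any randomization in the learner. For a training set $S$, let $q(S,x)$ be $h(x)-\int h\,dP_0$ averaged over the orderings of $S$. Then $\mathbb Eq^2\le\sigma^2$.

Since $q$ has mean zero in $x$ given $S$, every term of its Hoeffding decomposition involves $x$:

$$q(S,x)=\sum_{j=1}^{t+1}\ \sum_{I\subset S,\ |I|=j-1}q_j(I,x),\qquad
\mathbb Eq^2=\sum_j\binom t{j-1}\mathbb Eq_j^2 .$$

Here $q_j$ has mean zero in each argument. Averaging over splits gives $\hat H-H=\sum_j\binom t{j-1}U_j$, where $U_j$ is the U-statistic whose kernel is the symmetrization of $q_j$. The $U_j$ are orthogonal, and $\mathbb EU_j^2\le\mathbb Eq_j^2/\binom nj$. The upper bound follows.

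Put $b_j=\binom nj/\binom t{j-1}$. The ratio

$$\frac{b_{j+1}}{b_j}=\frac{j(n-j)}{(j+1)(t-j+1)}$$

is at least $1$ exactly when $jm\ge t+1$. The minimum is thus attained at $j=\lceil(t+1)/m\rceil$, which gives the claims for $t<m$ and $t=m$. For this $j$, as $t\to\infty$,

$$b_j=\frac nj\prod_{i=1}^{m-1}\frac{t+i}{t+i-j+1}\ \longrightarrow\ m\Big(\frac m{m-1}\Big)^{m-1}\in[e(m-1),em].$$

For $m=1$ the limit is read as $1$.

For the converse, use the model in the proof of Theorem 1. An unbiased estimator has mean $0$ under $\mathbb P_\circ$. Under $\mathbb P_\pi$ its mean is at least $\Delta-o(1)$, because $\hat\Delta_t\ge0$ and $\hat\Delta_t\to\Delta$. Furthermore,

$$\mathrm{Var}_\circ(\Lambda_n)=(1+v_n/d)^d-1\le e^{em\Delta^2}-1 .$$

By Cauchy-Schwarz, the estimator has null variance at least $(\Delta-o(1))^2/(e^{em\Delta^2}-1)$. Take $\Delta$ small and then $d$ large. ∎

### Proof of Theorem 2

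**Proof of (a):** Given the past, $\langle u_{s-1},X_s-\theta\rangle$ is standard normal. These variables are therefore independent, and

$$T=\langle\bar u,\theta\rangle-\|w\|_2(Z+z_\delta)$$

for a standard normal $Z$. The output has $R_0\le\alpha$ whenever $T\le\langle\bar u,\theta\rangle$, an event of probability $1-\delta$.

Let $W=\sum_k(r-\omega(k))_+$. Equation (2) gives

$$\|w\|_2=z_\delta/W,\qquad\sum_{k:\,w_k>0}w_k\omega(k)=r-z_\delta^2/W .$$

The last expression is nonnegative, so $\|w\|_2\le r/z_\delta$.

Since $\|\bar u\|\le1$, each case of the algorithm gives $\mathrm{sep}(\hat\phi)\ge\min(T,\langle\bar u,\theta\rangle)$. On $\mathcal E_\omega$ we have $\langle\bar u,\theta\rangle\ge\hat\Delta_n-r+z_\delta\|w\|_2$. Hence the loss is at most $r+\|w\|_2Z_+\le r(1+Z_+/z_\delta)$. ∎

**Proof of (b) and (c):** We build a learning curve out of finitely many phase transitions. Put $\rho=r/\sqrt e$ for (b) and $\rho=r$ for (c). Let

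$$J=\lceil4/\eta\rceil,\qquad h=\rho/J,\qquad\Delta=(J-3)h,\qquad\varepsilon=\eta/(6J).$$

*Step 1: a staircase.* Let $D(k)$ be the largest of $0,h,\dots,(J-3)h$ that does not exceed $(\rho-\omega(k)-h)_+$. Then $D$ is nonincreasing, and

$$D(k)<\Delta\quad\Longrightarrow\quad D(k)>\Delta-\omega(k)+h .\tag{S4}$$

Also,

$$D(k)\le(1-1/J)(\rho-\omega(k))_+\le(1-1/J)(\rho/r)(r-\omega(k))_+ .$$

For $j=1,\dots,J-3$, set

$$m_j=\#\{k:D(k)\ge jh\},\qquad t_j=n-m_j,\qquad\lambda_j^2=(2j-1)h^2 .$$

Then $\sum_{j:\,m_j\ge k}\lambda_j^2=D(k)^2$. By (2),

$$\sum_jm_j\lambda_j^2=\sum_kD(k)^2\le(1-1/J)^2(\rho/r)^2z_\delta^2 .$$

We can therefore choose real numbers $M_j>m_j$ with

$$\sum_jM_j\lambda_j^2\le(1-1/J)(\rho/r)^2z_\delta^2 .\tag{S5}$$

*Step 2: the learner.* Divide the features into $J-3$ groups with independent priors, and add one feature whose mean is always zero. Steps 3 and 4 construct a unit vector $u^{(j)}$, supported on group $j$, from the first $t_j$ observations. Let $u_s$ be the normalization of $\sum_{j:\,t_j\le s}\lambda_ju^{(j)}$. If this sum is empty, let $u_s$ be the coordinate vector of the extra feature.

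Let $G$ be the event that $|\langle u^{(j)},\theta\rangle/\lambda_j-1|\le\varepsilon$ for all $j$. The $u^{(j)}$ are orthogonal, so on $G$,

$$|\hat\Delta_n-\Delta|\le h/2,\qquad|\hat\Delta_{n-k}-D(k)|\le h/2 .$$

If $D(k)=\Delta$, then $u_{n-k}=u_n$. Otherwise (S4) gives $\hat\Delta_n-\hat\Delta_{n-k}\le\omega(k)$. Thus $G\subset\mathcal E_\omega$, and $\hat\Delta_n\ge(1-\eta)\rho$ on $G$.

Put $A=\{\mathrm{sep}(\hat\phi)>0\}$, so that $\mathbb P_\circ[A]\le\delta$. On $G\setminus A$ the loss is at least $(1-\eta)\rho$.

*Step 3: part (b).* In group $j$, use Lemma S1 with training size $t_j$, separation $\lambda_j$, $M=M_j$ and $\kappa=1$. Let the group sizes tend to infinity. Then $\mathbb P_\pi[G]\to1$.

Likelihood ratios multiply across groups. By (S3) and (S5), (S2) applies with

$$v\le e\sum_jM_j\lambda_j^2\le(1-1/J)z_\delta^2 .$$

Hence $\mathbb P_\pi[A]$ is eventually at most a constant smaller than $1/2$, uniformly over procedures. The selection argument proves (b).

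*Step 4: part (c).* Now use Lemma S1 with $\kappa=1/J$ to define one block of group $j$. Write $v=v_{t_j}$ and $v'=v_n$ for this block. Since $z_\delta^2\le2L$, (S3) and (S5) give $v'\le6JL$. Choose $q>0$ with $\Phi(-q)<\varepsilon$, and put

$$\tau=\exp(v/2-q\sqrt{v'}),\qquad\tau'=\exp(v'/2+q\sqrt{v'}).$$

By Lemma S1(i), the hypotheses of Lemma S2 hold when the block is large enough. Let group $j$ be the resulting concatenation of blocks. Let $u^{(j)}$ be the vector of Lemma S1, computed in the block that maximizes $\Lambda_{t_j}$. For large blocks, Lemmas S1(ii) and S2(i) give $\mathbb P_\pi[G^c]\le3J\varepsilon$.

By Lemma S2(ii), (S3) and (S5), the overall likelihood ratio is at most

$$\Gamma=(2/\varepsilon)^J\exp\Big\{(1-J^{-2})L+2qJ\sqrt{6JL}\Big\},$$

except with probability $2J\varepsilon$. The numbers $J$, $\varepsilon$ and $q$ depend only on $\eta$. Therefore $\delta\Gamma\le\varepsilon$ once $\delta$ is below a constant depending only on $\eta$. By (S1),

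$$\mathbb P_\pi[G^c\cup A]\le(5J+1)\varepsilon\le\eta .$$

Some $\theta$ satisfies the same bound. ∎

### Proof of Theorem 3

**Proof of (a):** We may assume $r_\psi<1/5$, so that $\gamma<1$. Chernoff's bounds give

$$\mathbb P[\mathrm{Bin}(m,(1+\gamma)\alpha)\le(1+\gamma/2)\alpha m]\le e^{-\gamma^2\alpha m/16}=\delta,$$

$$\mathbb P[\mathrm{Bin}(m,\alpha)>(1+\gamma/2)\alpha m]\le e^{-\gamma^2\alpha m/12}\le\delta .$$

By the first bound, the umbrella algorithm is defined and uses $k\ge\lfloor(1+\gamma/2)\alpha m\rfloor$. The randomization divides its type I error by $1+\gamma$, so the procedure is valid.

By the second bound, with probability at least $1-\delta$ at most $k$ left-out scores exceed the oracle threshold of $f_{n-m}$. The chosen threshold is then at most the oracle's, and the power is at least

$$\frac{1-\beta(f_{n-m})}{1+\gamma}\ge1-\beta(f_{n-m})-\gamma .$$

With probability at least $0.9-\delta$, the excess over $\beta(f_n)$ is thus at most $\psi(m)+\gamma\le5r_\psi$. ∎

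**Proof of (b):** Write $r=r_\psi$, and now set

$$m=\min\{n,\lfloor L/(\alpha r^2)\rfloor\}\ge1,\qquad t=n-m .$$

For $k>m$ we have $\sqrt{L/(\alpha k)}<r$, so (3) implies $\psi(k)\ge r$. Our learners use only the first $\min(s,t)$ observations to form $f_s$. The profile condition is then automatic for $k\le m$.

We will use the inequality $z_\delta^2\ge L/2$, which holds for $\delta\le0.1$. It follows from Mills' bound $1-\Phi(z)\ge z\Phi'(z)/(1+z^2)$, whose right side is at least $e^{-2z^2}$ for $z\ge1.28$.

*A constant depending on $\alpha$.* Apply Theorem 1 with $\Delta=r\sqrt\alpha/3$ and $\eta=0.01$. Since $em\Delta^2\le L/2$, we have $R_1(\hat\phi)\ge1-\alpha$ with probability at least $0.49$.

The vectors $u_s$ and $\theta$ have nonnegative coordinates, so $\beta(f_s)\le1-\alpha$ for every $s$. With probability at least $0.99$, the gain

$$1-\alpha-\beta(f_n)=\Phi(\hat\Delta_t-z_\alpha)-\Phi(-z_\alpha)$$

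lies between $c(\alpha)r$ and $r$, for a constant $c(\alpha)>0$. This gives both the profile condition and the lower bound.

*The universal constant.* Suppose that $r^4\le L^2/(\alpha n)$. Add a point $\star$ to $\mathbb R^d$, and take

$$P_0=(1-2\alpha)\,\mathbf 1_\star+2\alpha N(\theta,I_d),\qquad P_1=N(0,I_d),$$

where $\mathbf 1_\star$ is the point mass at $\star$. At $\theta=0$ we have $R_0\ge2\alpha(1-R_1)$. The event $A=\{R_1(\hat\phi)<1/2\}$ therefore has null probability at most $\delta$.

Let $K_s$ count the Gaussian observations among the first $s$. Put

$$t'=\max\{0,\lceil2\alpha t-5\sqrt{2\alpha n}\,\rceil\},\qquad m'=\lfloor17L/r^2\rfloor .$$

Since $2\alpha m+10\sqrt{2\alpha n}\le17L/r^2$, Chebyshev's inequality gives

$$\mathbb P[K_t<t']\le0.04,\qquad\mathbb P[K_n>t'+m']\le0.04 .$$

Take the model of Theorem 1 for $(t',m')$, with $\Delta=r/10$ and $\eta=0.01$. Our learner computes the vector $u$ of Lemma S1 from the Gaussian observations available to it, keeping only the first $t'$. It returns $f(x)=e^{-\langle u,x\rangle}$ and $f(\star)=0$. Its oracle type II error is $1-\Phi(\langle u,\theta\rangle)\le1/2$.

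The event $A\cap\{K_n\le t'+m'\}$ can be simulated from $t'+m'$ Gaussian observations. The procedure that outputs $1$ on this event and $0$ otherwise is valid at $\theta=0$. Since $em'\Delta^2\le L/2$, Theorem 1 supplies a $\theta$ for which

$$\mathbb P[A]\le0.51+0.04 .$$

For the same $\theta$, the final separation is within $1\%$ of $r/10$ with probability at least $0.95$. On that event,

$$r/30\le1/2-\beta(f_n)\le r .$$

The profile condition follows, and $R_1(\hat\phi)\ge\beta(f_n)+r/30$ with probability at least $0.95-0.55=0.4$. ∎

### Proof of Theorem 4

**Proof of (a):** Choose $\alpha_2\in(\alpha_0,\alpha)$ with $(1+\eta)\,\mathrm{kl}(\alpha_2,\alpha)\ge\mathrm{kl}(\alpha_0,\alpha)$. Chernoff's bound gives $\mathbb P[\mathrm{Bin}(m,\alpha)\le\alpha_2m]\le\delta$, so the algorithm uses $k\ge\lfloor\alpha_2m\rfloor$.

As $\delta\to0$ we have $m\to\infty$. With probability tending to one, at most $\alpha_2m$ left-out scores exceed the given threshold. The chosen threshold is then no larger than the given one. ∎

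**Proof of (b):** Choose $\alpha_1\in(\alpha,1-\beta)$ so close to $\alpha$ that $D=\mathrm{kl}(\alpha_0,\alpha_1)$ satisfies

$$(1-\eta)D\le(1-\eta/2)\,\mathrm{kl}(\alpha_0,\alpha).$$

Then $mD\le(1-\eta/2)L$. Put $b=\beta/(1-\alpha_1)<1$, $\beta'=b(1-\alpha)>\beta$, and $\varepsilon=\eta/5$.

Let a block be one binary feature, with null law Bernoulli$(\alpha_1)$ and alternative law Bernoulli$(\alpha_0)$. Under the alternative, $\log\Lambda_s$ has mean $sD$ and variance $s\sigma_0^2$. Here $\sigma_0$ is a constant, which vanishes if $\alpha_0=0$. By Chebyshev's inequality, Lemma S2 applies with

$$\tau=\exp\big(tD-\sigma_0\sqrt{n/\varepsilon}\big),\qquad\tau'=\exp\big(nD+\sigma_0\sqrt{n/\varepsilon}\big).$$

Let $\nu$ be the all-null law on $\{0,1\}^B$. Add a point $\star$, and let $P_1=b\nu+(1-b)\mathbf 1_\star$.

The learner selects the feature with the fewest ones in its training sample. Its score is that feature, with $f_t(\star)=1$. By Lemma S2(i), it selects the alternative feature with probability at least $1-2\varepsilon$. In that case $I(f_t>0)$ has errors exactly $(\alpha_0,\beta)$.

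Every classifier satisfies $R_1(\phi)\ge b(1-\int\phi\,d\nu)$. Validity at $\nu$ thus gives $\mathbb P_\circ[R_1(\hat\phi)<\beta']\le\delta$. By (S1) and Lemma S2(ii),

$$\mathbb P_\pi[R_1(\hat\phi)<\beta']\le2\varepsilon+\frac1\varepsilon\Big(\delta+\exp\big\{-\eta L/2+2\sigma_0\sqrt{n/\varepsilon}\,\big\}\Big).$$

Either $\sigma_0=0$ or $n=O(L^{3/2})$, so the right side is at most $3\varepsilon$ for small $\delta$. The two exceptional probabilities sum to at most $\eta$ under the prior, and hence under some $P_0$ in its support. ∎
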